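# On the cost of relaxing phase constraints in vector fractional continuous-time programming: sharp bounds for shared and separate multipliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Jović's vector Lagrangian dual for continuous-time programs with $k$ ratios, convex numerators, concave denominators and convex phase constraints. A fully affine example shows that the published strong duality theorem is false: the dual can be infeasible. We then determine how much of the theorem can be saved. Restrict the Lagrangian to a domain that contains the feasible set and on which the numerators are nonnegative and the denominators positive. Let $\ln\theta<\infty$ be the Hilbert projective diameter of the denominator vectors on this domain. Assume that the domain is convex, bounded and $L_2$-closed, or that a Karush–Kuhn–Tucker saddle point exists. Then the multiplicative duality gap at a nonzero efficient value is at most $\theta$. With a separate multiplier for each objective it is at most $\frac1k\sum_{s=0}^{k-1}\theta^{s/k}$. Both constants are best possible for every $k\ge2$ and $\theta>1$, both among fully affine problems and among problems whose Pareto front is a simplex. The second bound rests on a sharp inequality for Perron roots, which also gives the largest possible Perron root of a reciprocal matrix with bounded triad inconsistency.

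*2020 Mathematics Subject Classification:* 90C29, 90C32, 90C46, 49N15, 15A42.

*Key words and phrases:* continuous-time programming, fractional programming, duality gap, Hilbert projective metric, Perron root.

## 1. Introduction

In vector fractional continuous-time programming, several quotients of integral functionals are minimized under constraints imposed at almost every instant. Optimality and duality for such problems were studied by Zalmai [2] and recently by Jović [1]. One way to dualize a fractional program is to replace each quotient by a parametric difference; see, e.g., [3, 4]. Another, due to Bector [5], keeps the quotient and adds the weighted constraints to its numerator. Vector Lagrangians for multiobjective fractional programs appear in [6], and vector duals defined through a scalarizing weight in [7].

Jović [1] combines the ratio Lagrangian with a scalarizing weight and uses one multiplier function in all numerators. Theorem 4.2 of [1] asserts that this dual has no gap at properly efficient solutions, under a Slater condition (SQ) and a regularity condition (RC).

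The closest quantitative results known to us concern weighted sums. For $k$ positive objectives, minimizers of weighted sums approximate all efficient values within the factor $k$, and this is tight [8, 9]. There the constraints are kept, and the loss comes from nonconvexity of the Pareto front. Here we study a loss that arises when the constraints are relaxed. It can be arbitrarily large for $k=2$, even when a single weighted sum recovers the whole front.

### 1.1. Motivation

In each mechanical model of [1], all indices have the same denominator, such as removed volume or travelled distance. This structure disappears if, for instance, energy is measured per removed volume and wear per finished area. The following problem is a minimal model of that situation.

**Example: two indices with different normalizations.** For $0<a<1$, consider

$$
\text{(E)}\qquad \min\left(\frac{\int_0^1(1+z(\tau))\,d\tau}{\int_0^1(1+az(\tau))\,d\tau},\ \frac{\int_0^1(1-z(\tau))\,d\tau}{\int_0^1(1-az(\tau))\,d\tau}\right)
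$$

subject to $z(\tau)-1\le0$ and $-z(\tau)-1\le0$ a.e. in $[0,1]$. We shall see that (E) satisfies all hypotheses of [1, Theorem 4.2], yet its dual has no feasible point, however small $a$ is. It is therefore natural to ask what the ratio Lagrangian can guarantee when the denominators differ.

**Our contribution.** As is customary for a single ratio [3], we restrict the Lagrangian to a domain on which numerators are nonnegative and denominators are positive. A number $\theta\ge1$ measures how far the denominators are from being proportional there. Assuming compactness of the domain or the existence of a saddle point, we prove that the worst-case multiplicative gap of the dual of [1] is exactly $\theta$.

We also strengthen the dual by giving each objective its own multiplier, as in duality with matrix multipliers [10]. The worst-case gap is then exactly

$$
L_k(\theta):=\frac1k\sum_{s=0}^{k-1}\theta^{s/k}.
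$$

For $\theta>1$ this equals $\frac{\theta-1}{k(\theta^{1/k}-1)}$, which increases with $k$ to the logarithmic mean $(\theta-1)/\ln\theta$. The examples proving sharpness satisfy (SQ) and (RC) and have saddle points. They can be chosen either fully affine or with a flat Pareto front. No theorem of [1] is used in the proofs.

Section 2 defines the two duals and their gaps. Section 3 contains the optimality conditions and the spectral inequality. Section 4 proves the duality bounds and their sharpness.

## 2. Preliminaries

Let $\Delta=[0,T]$ and $J=\{1,\dots,k\}$ with $k\ge2$. A prime denotes transposition, $e=(1,\dots,1)'$, and $e^l$ is the $l$th unit vector. The relations $\leqq$ and $<$ between vectors are componentwise.

The data $f_j,g_j,h_i:\Delta\times\mathbb R^n\to\mathbb R$, for $j\in J$ and $1\le i\le m$, are measurable in $\tau$ and bounded on bounded sets, uniformly for a.e. $\tau$. The functions $f_j(\tau,\cdot)$ and $h_i(\tau,\cdot)$ are convex, and $g_j(\tau,\cdot)$ is concave. Put

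$$
\Lambda^+=\{\lambda\in\mathbb R^k:\lambda>0,\ e'\lambda=1\},\qquad V=\{v\in L_\infty(\Delta;\mathbb R^m):v(\tau)\geqq0\text{ a.e.}\}.
$$

For $z\in L_\infty(\Delta;\mathbb R^n)$ and $v\in V$, write

$$
F_j(z)=\int_\Delta f_j(\tau,z(\tau))\,d\tau,\quad G_j(z)=\int_\Delta g_j(\tau,z(\tau))\,d\tau,\quad H_v(z)=\int_\Delta v(\tau)'h(\tau,z(\tau))\,d\tau .
$$

The primal problem is

$$
\text{(VFCTP)}\qquad \min\ r(z):=\left(\frac{F_1(z)}{G_1(z)},\dots,\frac{F_k(z)}{G_k(z)}\right)\quad\text{s.t.}\quad h(\tau,z(\tau))\leqq0\ \text{ a.e. in }\Delta .
$$

Its feasible set $\Omega_P$ is assumed nonempty, with $F\geqq0$ and $G>0$ on $\Omega_P$.

**Definition 2.1.** A point $\hat z\in\Omega_P$, with value $\hat w=r(\hat z)$, is *efficient* if no $z\in\Omega_P$ satisfies $r(z)\leqq\hat w$ and $r(z)\ne\hat w$. It is *properly efficient* [11] if there is $K>0$ with the following property: whenever $z\in\Omega_P$ and $r_i(z)<\hat w_i$, some $j$ satisfies $\hat w_i-r_i(z)\le K(r_j(z)-\hat w_j)$.

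**Definition 2.2.** A *domain* is a set $X$ with $\Omega_P\subseteq X\subseteq L_\infty(\Delta;\mathbb R^n)$ on which $F\geqq0$ and $G>0$. We put

$$
M_{ij}=\sup_{z\in X}\frac{G_i(z)}{G_j(z)},\qquad \theta(X)=\max_{i,j\in J}M_{ij}M_{ji}.
$$

The domain is called *compact* if it is convex, bounded in $L_\infty$ and closed in $L_2$. It is then weakly compact in $L_2$.

A typical compact domain consists of all trajectories with values in a fixed box. The number $\ln\theta(X)$ is the diameter of $G(X)$ in Hilbert's projective metric [12]. It vanishes exactly when the denominators are proportional on $X$. If $\theta(X)\le\theta<\infty$, then $M$ is a positive matrix with

$$
M_{ii}=1,\qquad M_{ij}\le M_{il}M_{lj},\qquad M_{ij}M_{ji}\le\theta\qquad\text{for all }i,j,l. \tag{2.1}
$$

For $\lambda\in\Lambda^+$ and $\mathbf v=(v^1,\dots,v^k)\in V^k$, define

$$
\mathcal L_j(z,v)=\frac{F_j(z)+H_v(z)}{G_j(z)},\qquad \beta(\lambda,\mathbf v)=\inf_{z\in X}\sum_{j\in J}\lambda_j\mathcal L_j(z,v^j).
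$$

The dual with *separate* multipliers is

$$
(\mathrm D_{\rm sep})\qquad \max\ \eta\quad\text{s.t.}\quad \lambda'\eta=\beta(\lambda,\mathbf v),\quad(\lambda,\eta,\mathbf v)\in\Lambda^+\times\mathbb R^k_+\times V^k .
$$

The dual $(\mathrm D_{\rm sh})$ with a *shared* multiplier has the additional requirement $v^1=\dots=v^k$. The dual of [1] is $(\mathrm D_{\rm sh})$ with the infimum taken over all trajectories.

**Definition 2.3.** Let $\hat w\neq0$ be an efficient value. The *gap* $\gamma_{\rm sh}(\hat w)$ is the infimum of all $\gamma>0$ such that $\hat w\leqq\gamma\eta$ for some $\eta$ feasible in $(\mathrm D_{\rm sh})$, with $\inf\emptyset=+\infty$. The gap $\gamma_{\rm sep}(\hat w)$ is defined in the same way from $(\mathrm D_{\rm sep})$.

For either dual,

$$
\gamma(\hat w)=\inf\left\{\frac{\lambda'\hat w}{\beta(\lambda,\mathbf v)}:\ \beta(\lambda,\mathbf v)>0\right\}, \tag{2.2}
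$$

where $(\lambda,\mathbf v)$ ranges over the pairs allowed in that dual. Indeed, $\hat w\leqq\gamma\eta$ gives $0<\lambda'\hat w\le\gamma\beta$. Conversely, if $\beta>0$, then $\eta=\beta\hat w/(\lambda'\hat w)$ is feasible.

Since $H_{v^j}(\hat z)\le0$, we have $1\le\gamma_{\rm sep}\le\gamma_{\rm sh}$. Enlarging $X$ can only decrease $\beta$. Hence every lower bound for these gaps also applies to the dual of [1].

**Remark 2.1.** Condition (SQ) of [1] asks for a trajectory along which $h<0$ a.e. Condition (RC) concerns a finite family of convex functions $\chi_p$ on $\mathbb R^n$ that includes the $h_i$. For data independent of $\tau$, it holds if there is $\alpha>0$ such that each $z$ of sufficiently large norm admits a unit vector $d$ with $\langle\zeta,d\rangle\ge\alpha$ for all $\zeta\in\partial\chi_p(z)$ and all $p$ maximizing $\chi_p(z)$.

In all our examples the data are independent of $\tau$, the map $h$ is affine, and $\{h\leqq0\}$ is a polytope containing a point with $h<0$. Thus (SQ) holds. Moreover, $\max_ih_i(z)\ge c_1\|z\|-c_2$ with $c_1>0$. For a maximizing $p$ and $\zeta\in\partial\chi_p(z)$, this gives

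$$
\langle\zeta,z\rangle\ge\chi_p(z)-\chi_p(0)\ge c_1\|z\|-c_3 .
$$

So (RC) holds with $d=z/\|z\|$ and $\alpha=c_1/2$.

## 3. Optimality conditions

We first collect what is needed about the parametric Lagrangian.

**Definition 3.1.** A pair $(\mu,v)\in\Lambda^+\times V$ is a *certificate* for $w\in\mathbb R^k_+$ on $X$ if

$$
\sum_{j\in J}\mu_j\bigl(F_j(z)-w_jG_j(z)\bigr)+H_v(z)\ge0\qquad\text{for all }z\in X. \tag{3.1}
$$

A point $\hat z\in\Omega_P$ *has a saddle point* if some pair $(\mu,v)$ satisfies (3.1) with $w=r(\hat z)$ for all $z\in L_\infty(\Delta;\mathbb R^n)$.

In the latter case, taking $z=\hat z$ gives $H_v(\hat z)=0$. The condition is therefore equivalent to $(\hat z,\mu,v)$ being a Karush–Kuhn–Tucker saddle point in the sense of [1, Definition 3.1]. The next two lemmas adapt standard arguments, the first being that of Geoffrion [11].

**Lemma 3.1.** *If $\hat z\in\Omega_P$ has a saddle point and all quotients $G_i/G_j$ are bounded on $\Omega_P$, then $\hat z$ is properly efficient.*

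*Proof.* For $z\in\Omega_P$, (3.1) gives $\sum_j\mu_jG_j(z)(r_j(z)-\hat w_j)\ge0$. If $r_i(z)<\hat w_i$, then some $j\ne i$ satisfies

$$
(k-1)\mu_jG_j(z)\bigl(r_j(z)-\hat w_j\bigr)\ge\mu_iG_i(z)\bigl(\hat w_i-r_i(z)\bigr)>0 .
$$

Divide by $\mu_iG_i(z)$. □

**Lemma 3.2.** *Let $X$ be a compact domain, $\hat w\ne0$ an efficient value, and $0<t<1$. Then $t\hat w$ has a certificate on $X$.*

*Proof.* Denote the left side of (3.1), with $w=t\hat w$, by $\Psi_{\mu,v}(z)$. This function is convex, and it is $L_2$-continuous on $X$ by dominated convergence. Hence it is weakly lower semicontinuous on the weakly compact set $X$.

Every $z\in X$ admits a pair $(\mu,v)$ with $\Psi_{\mu,v}(z)>0$. If $z\notin\Omega_P$, take for $v$ a large multiple of the positive part of $h(\cdot,z(\cdot))$. If $z\in\Omega_P$, efficiency excludes $r(z)\leqq t\hat w$. Then $F_j(z)>t\hat w_jG_j(z)$ for some $j$, and we take $v=0$ and $\mu$ close to $e^j$.

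By compactness, finitely many of the sets $\{\Psi_{\mu,v}>0\}$ cover $X$. The Fan–Glicksberg–Hoffman theorem [13] states that if finitely many real convex functions on a convex set are nowhere simultaneously negative, then some convex combination of them is nonnegative on that set. Since $\Psi_{\mu,v}$ is linear in $(\mu,v)$ and $\Lambda^+\times V$ is convex, this combination gives a certificate. □

### 3.1. A sharp spectral inequality

The following theorem is the main tool for the dual with separate multipliers. We write $\rho(A)$ for the Perron root of a positive matrix $A$. Recall that it is a simple eigenvalue, and that it is the only eigenvalue with a positive left or right eigenvector [14]. Varying the entries along exponential curves, as in the proof below, is a classical device; see [15].

**Theorem 3.1.** *Let $\theta>1$, and let $M$ be a positive square matrix satisfying (2.1). Let $p>0$ and $\rho=\rho(M\operatorname{diag}(p))$. Then*

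$$
\prod_l\left(1+\frac{(\theta-1)p_l}{\rho}\right)\ge\theta . \tag{3.2}
$$

*Equality holds if and only if, after a permutation of the indices and a positive diagonal similarity, $M$ has entries $\theta$ above the diagonal and $1$ elsewhere.*

*Proof.* **Step 1 (Detours).** Put $d_{ij}=\log_\theta M_{ij}$ and $\delta^l_{ij}=d_{il}+d_{lj}-d_{ij}$. By (2.1), $d_{ii}=0$ and $\delta^l_{ij}\ge0$. Since $d_{il}\le d_{ij}+d_{jl}$, we also have $\delta^l_{ij}\le d_{jl}+d_{lj}\le1$. Convexity of the exponential gives

$$
t^{\delta^l_{ij}}\le1+(t-1)\delta^l_{ij},\qquad t\ge1. \tag{3.3}
$$

**Step 2 (Deformation).** For $1\le t\le\theta$, let $A_{ij}(t)=t^{d_{ij}}p_j$. Its Perron root $\rho(t)$ is smooth in $t$, and $\rho(\theta)$ is the root in (3.2). Choose positive left and right eigenvectors $u,x$ with $u'x=1$, and set

$$
\pi_{ij}=\frac{u_iA_{ij}x_j}{\rho(t)},\qquad \pi_i=u_ix_i,\qquad \bar d=\sum_{i,j}\pi_{ij}d_{ij}.
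$$

Then $(\pi_{ij})$ is a probability distribution, and both its marginals equal $(\pi_i)$. Let a dot denote $d/dt$. The perturbation formula $\dot\rho=u'\dot Ax$ reads

$$
t\dot\rho/\rho=\bar d. \tag{3.4}
$$

**Step 3 (A differential inequality).** Fix $l$. We have $A_{il}A_{lj}=p_l\,t^{\delta^l_{ij}}A_{ij}$. Multiplying by $u_ix_j/\rho$ and summing over $i,j$ yields

$$
\rho\,\pi_l=p_l\sum_{i,j}\pi_{ij}\,t^{\delta^l_{ij}}. \tag{3.5}
$$

Because the marginals coincide and $d_{ll}=0$,

$$
\sum_{i,j}\pi_{ij}\delta^l_{ij}=\sum_i\pi_i(d_{il}+d_{li})-\bar d\le1-\pi_l-\bar d. \tag{3.6}
$$

Substituting (3.3) and (3.6) into (3.5), we obtain

$$
\pi_l\bigl(\rho+(t-1)p_l\bigr)\le p_l\bigl(t-(t-1)\bar d\,\bigr).
$$

Put $s(t)=(t-1)/\rho(t)$. By (3.4), $t\rho\,\dot s=t-(t-1)\bar d$. The last inequality therefore becomes

$$
\frac{\pi_l}{t}\le\frac{p_l\dot s}{1+p_ls}.
$$

Summing over $l$ gives

$$
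\frac1t\le\frac{d}{dt}\sum_l\ln\bigl(1+p_ls(t)\bigr).
$$

Since $s(1)=0$, integration over $[1,\theta]$ proves (3.2).

**Step 4 (Equality).** All $\pi_{ij}$ are positive and continuous in $t$. So equality in (3.2) holds exactly when (3.3) and (3.6) are equalities for all indices and all $t\in(1,\theta]$. This means that

$$
\delta^l_{ij}\in\{0,1\}\ \text{ for all }i,j,l,\qquad d_{ij}+d_{ji}=1\ \text{ for }i\ne j .
$$

These conditions are invariant under permutations and positive diagonal similarities, and they hold for the matrix in the statement.

Conversely, assume that they hold. A diagonal similarity replaces $d_{ij}$ by $\tilde d_{ij}=d_{1i}+d_{ij}-d_{1j}\in\{0,1\}$. The relation $\tilde d_{ij}=0$ is transitive by the triangle inequality. For $i\ne j$, it holds for exactly one of $(i,j)$ and $(j,i)$. It is thus a linear order, which gives the stated form. □

**Corollary 3.1.** *Let $M$ be a positive $k\times k$ matrix satisfying (2.1) with $\theta\ge1$. Let $c\in\mathbb R^k_+\setminus\{0\}$ and $S_i=\sum_jc_jM_{ji}$. Then*

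$$
\sigma:=\sum_{i\in J}\frac{c_i}{S_i}\ge\frac1{L_k(\theta)}.
$$

*Proof.* By continuity of $L_k$, we may assume $\theta>1$. Put $p_i=c_i/S_i$, so that $c'M\operatorname{diag}(p)=c'$. The principal submatrix of $M\operatorname{diag}(p)$ on the support of $c$ therefore has Perron root $1$. Apply Theorem 3.1 on that support, noting that $p$ vanishes elsewhere. The arithmetic–geometric mean inequality gives

$$
\theta\le\prod_{l\in J}\bigl(1+(\theta-1)p_l\bigr)\le\left(1+\frac{(\theta-1)\sigma}{k}\right)^k .
$$

Solving for $\sigma$ completes the proof. □

Theorem 3.1 also has a consequence for pairwise comparison matrices, which is not needed later.

**Corollary 3.2.** *Let $\kappa>1$, and let $A$ be a positive $k\times k$ matrix with $A_{ij}A_{ji}=1$ and $A_{ij}\le\kappa A_{il}A_{lj}$ for all $i,j,l$. Then*

$$
\rho(A)\le1+\sum_{s=1}^{k-1}\kappa^{2s/k-1}.
$$

*Equality holds when all entries above the diagonal equal $\kappa$.*

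*Proof.* The matrix $M=\kappa A-(\kappa-1)\mathrm{Id}$ satisfies (2.1) with $\theta=\kappa^2$. Theorem 3.1 with $p=e$ gives $\kappa\rho(A)-\kappa+1=\rho(M)\le kL_k(\kappa^2)$, with equality in the stated case. □

This is the sharp upper bound for Saaty's eigenvalue in terms of Koczkodaj's inconsistency index $1-1/\kappa$. It improves Kułakowski's bound $1+(k-1)\kappa$ [16, Theorem 4]. The case $k=3$ is known [17], and the Perron root of the extremal matrix was computed in [18, Section 6].

## 4. Duality

We begin with the example of Section 1.1, which explains the restrictions in Definition 2.2.

**Example 4.1 (Solution of (E)).** Take $\hat z=0$, so that $\hat w=(1,1)'$. Since $F_1+F_2=G_1+G_2$, the point $\hat z$ has a saddle point with $\mu=(\frac12,\frac12)'$ and $v=0$. It is properly efficient by Lemma 3.1, and (SQ) and (RC) hold by Remark 2.1.

Fix $\lambda\in\Lambda^+$ and a shared multiplier $v\in V$. On constant trajectories $z\equiv x$, the functional $H_v$ is an affine function $H(x)$ with $H(0)\le0$.

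*(a) The unrestricted dual is infeasible.* The numerator of $\mathcal L_1$ at $x=-1/a$ and the numerator of $\mathcal L_2$ at $x=1/a$ have the sum $2-2/a+2H(0)<0$. So one of them is negative. As $x$ approaches the corresponding endpoint from inside $(-1/a,1/a)$, that quotient tends to $-\infty$ and the other stays bounded. Thus $\inf\lambda'\mathcal L=-\infty$, even over trajectories with positive denominators.

This disproves [1, Theorem 4.2]. Its proof passes from a vector saddle-point inequality to an inequality for a weighted sum of quotients, and that step is not valid for different denominators.

*(b) The sign condition on $F$ is needed.* Let $c=a^{1/4}$ and $X=\{z:|z(\tau)|\le c/a\text{ a.e.}\}$. This set has all properties of a compact domain except $F\geqq0$, and $\theta(X)=\bigl(\frac{1+c}{1-c}\bigr)^2$.

Suppose that $\beta>0$, and put $\ell=\lambda_1-\lambda_2$. Evaluating the Lagrangian at $x=-c/a$ and $x=c/a$ gives

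$$
1+H(-c/a)>\frac ca\cdot\frac{c+\ell}{1+c\ell},\qquad 1+H(c/a)>\frac ca\cdot\frac{c-\ell}{1-c\ell}.
$$

Adding these inequalities, we obtain

$$
2>\frac{2c^2}{a}\cdot\frac{1-\ell^2}{1-c^2\ell^2},\qquad\text{hence}\qquad 1-\ell^2<\sqrt a .
$$

The feasible points $x=\pm1$ give $\beta\le2\min_j\lambda_j\le4\lambda_1\lambda_2=1-\ell^2$. By (2.2), $\gamma_{\rm sh}(\hat w)\ge a^{-1/2}$. As $a\to0$, the gap tends to infinity although $\theta(X)\to1$.

On a domain, a certificate can be converted into multipliers for the ratio Lagrangian.

**Lemma 4.1.** *Let $X$ be a domain with $\theta=\theta(X)<\infty$, and let $(\mu,v)$ be a certificate for $w$ on $X$. For $b\in\mathbb R^k_+\setminus\{0\}$, put*

$$
\lambda_j=\mu_j(Mb)_j>0,\qquad v^j=\frac{b_j}{\lambda_j}\,v,\qquad\varphi(z)=\sum_{i\in J}\frac{b_i}{G_i(z)} .
$$

*Then, for all $z\in X$,*

$$
\lambda_j/\theta\le\mu_jG_j(z)\varphi(z)\le\lambda_j\qquad(j\in J), \tag{4.1}
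$$

$$
\sum_{j\in J}\lambda_j\mathcal L_j(z,v^j)\ge\varphi(z)\sum_{j\in J}\mu_jw_jG_j(z). \tag{4.2}
$$

*Proof.* On $X$ we have $M_{ji}/\theta\le1/M_{ij}\le G_j/G_i\le M_{ji}$. Multiplying by $\mu_jb_i$ and summing over $i$ gives (4.1). By the upper estimate in (4.1) and $F\geqq0$,

$$
\sum_j\lambda_j\mathcal L_j(z,v^j)=\sum_j\frac{\lambda_j}{G_j}F_j+\varphi H_v\ge\varphi\,(\mu'F+H_v).
$$

Now (3.1) yields (4.2). □

**Theorem 4.1 (Approximate strong duality).** *Let $\hat z$ be an efficient solution of* (VFCTP) *with value $\hat w\ne0$, and let $X$ be a domain with $\theta=\theta(X)<\infty$. Assume that $X$ is compact or that $\hat z$ has a saddle point. Then*

$$
\gamma_{\rm sh}(\hat w)\le\theta,\qquad\gamma_{\rm sep}(\hat w)\le L_k(\theta).
$$

*If $\hat z$ has a saddle point, the two duals have feasible values $\eta$ with $\hat w\leqq\theta\eta$ and $\hat w\leqq L_k(\theta)\eta$, respectively.*

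*Proof.* Let $(\mu,v)$ be a certificate on $X$ for some $w\ne0$. The estimates (4.3) and (4.4) below are homogeneous in $\lambda$ for fixed $\mathbf v$, so $\lambda$ may be normalized afterwards.

**Step 1 (Shared multiplier).** Let $b>0$ be a right Perron vector of $\operatorname{diag}(\mu)M$, with Perron root $\rho$. In Lemma 4.1 we then have $\lambda=\rho b$, so $v^j=v/\rho$ for every $j$. By (4.2) and the lower estimate in (4.1),

$$
\beta(\lambda,\mathbf v)\ge\lambda'w/\theta. \tag{4.3}
$$

**Step 2 (Separate multipliers).** Put $c_j=\mu_jw_j$, define $S_i$ and $\sigma$ as in Corollary 3.1, and take $b_i=c_i/S_i^2$ in Lemma 4.1. Then

$$
\lambda'w=c'Mb=\sum_iS_ib_i=\sigma .
$$

By the Cauchy–Schwarz inequality, the right side of (4.2) satisfies

$$
\Bigl(\sum_i\frac{b_i}{G_i}\Bigr)\Bigl(\sum_ic_iG_i\Bigr)\ge\Bigl(\sum_i\sqrt{b_ic_i}\Bigr)^2=\sigma^2 .
$$

Corollary 3.1 now gives

$$
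\beta(\lambda,\mathbf v)\ge\sigma\,\lambda'w\ge\lambda'w/L_k(\theta). \tag{4.4}
$$

**Step 3 (Choice of $w$).** If $\hat z$ has a saddle point, take $w=\hat w$ and $\eta=\beta\hat w/(\lambda'\hat w)$. If $X$ is compact, Lemma 3.2 allows $w=t\hat w$ for every $t\in(0,1)$. Apply (2.2) and let $t\to1$. □

**Remark 4.1.** For $\theta=1$ both bounds equal $1$. Under the hypotheses of Theorem 4.1, models with a common denominator therefore have no gap.

**Remark 4.2.** If $w>0$, the multipliers of Step 2 have the form $v^j=s_jv$ with $s_j>0$. Since

$$
\mathcal L_j(z,s_jv)=s_j\,\frac{F_j(z)/s_j+H_v(z)}{G_j(z)},
$$

they amount to a shared multiplier after each $f_j$ is replaced by $f_j/s_j$. At a positive efficient value, the factor $\theta$ is thus guaranteed in any units of measurement, and suitable units bring the guarantee down to $L_k(\theta)$ (in the limit, if there is no saddle point). The next theorem shows that $k$ unrelated multiplier functions do no better in the worst case.

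### 4.1. Sharpness for affine data and for flat Pareto fronts

**Theorem 4.2 (Sharpness).** *Let $k\ge2$, $\theta>1$ and $0<\varepsilon<1/3$. For each of the inequalities*

$$
\text{(i)}\quad\gamma_{\rm sh}(\hat w)\ge\frac{(1-\varepsilon)^2\,\theta}{1+(k-1)\theta\varepsilon},\qquad\qquad\text{(ii)}\quad\gamma_{\rm sep}(\hat w)\ge(1-\varepsilon)L_k(\theta),
$$

*there are a problem* (VFCTP), *a compact domain $X$ with $\theta(X)=\theta$, and a properly efficient solution $\hat z$ with value $\hat w>0$ for which the inequality holds. Conditions* (SQ) *and* (RC) *are satisfied, and $\hat z$ has a saddle point. Either one of the following properties can be prescribed in addition:*

*(a) all data are affine;*

*(b) the efficient values form a simplex, and all efficient solutions minimize the same positively weighted sum of the ratios over $\Omega_P$.*

*Proof.* **Step 1 (A family of problems).** Let $\Delta=[0,1]$, $n=k$ and $R=1/\varepsilon>3$. The parameters are:

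- a $k\times k$ matrix $N$ with $N_{lj}\ge1$ and $N_{ll}=1$;
- a vector $a>0$ in $\mathbb R^k$;
- a vector $\xi\in\Lambda^+$.

Define $y^l\in\mathbb R^k$ by $y^l_j=1/N_{lj}$. Put $\psi(s)=s/R$ in case (a), and $\psi(s)=\max\{s-1,0\}/(R-1)$ in case (b). The data are

$$
f_j(z)=a_jz_j,\qquad g(z)=e-\sum_{l\in J}\psi(z_l)(e-y^l),
$$

$$
h_1(z)=1-e'z,\qquad h_2(z)=e'z-R,\qquad h_{2+l}(z)=-z_l\quad(l\in J).
$$

Each $g_j$ is concave, because $\psi$ is convex and $y^l\leqq e$. Conditions (SQ) and (RC) follow from Remark 2.1.

Let $C=\{z\in\mathbb R^k_+:e'z\le R\}$, and let $X$ consist of the trajectories with values in $C$. On $[0,R]$ we have $0\le\psi(s)\le s/R$. Hence $g(C)$ and $G(X)$ lie in the convex hull of $e,y^1,\dots,y^k$, and $X$ is a compact domain. Since $g(0)=e$ and $g(Re^l)=y^l$,

$$
M_{ij}=\max\Bigl\{1,\ \max_{l\in J}\frac{N_{lj}}{N_{li}}\Bigr\}. \tag{4.5}
$$

Take $\hat z\equiv\xi$. Its value satisfies

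$$
\hat w_j=a_j\xi_j/g_j(\xi)\ge a_j\xi_j>0. \tag{4.6}
$$

**Step 2 (Saddle point in case (a)).** Direct substitution gives

$$
\frac{f_j(z)-\hat w_jg_j(z)}{a_j}=\bigl((\mathrm{Id}+E)(z-\xi)\bigr)_j,\qquad E_{jl}=\frac{\xi_j(1-y^l_j)}{R\,g_j(\xi)}\ge0 .
$$

Since $g_j(\xi)\ge1-1/R$, the column sums of $E$ are at most $\omega=1/(R-1)<1/2$. The Neumann series shows that every component of $\nu'=e'(\mathrm{Id}+E)^{-1}$ is at least $1-\omega/(1-\omega)>0$. Moreover,

$$
\sum_j\frac{\nu_j}{a_j}\bigl(f_j(z)-\hat w_jg_j(z)\bigr)+h_1(z)=0\qquad\text{for all }z\in\mathbb R^k .
$$

Integration and normalization give a saddle point. By Lemma 3.1, $\hat z$ is properly efficient.

**Step 3 (Saddle point and Pareto front in case (b)).** Now $g\leqq e$ on $\mathbb R^k$, and $g=e$ on the simplex $\{z\geqq0:e'z=1\}$. Hence $\hat w_j=a_j\xi_j$, and

$$
\sum_j\frac{f_j(z)-\hat w_jg_j(z)}{a_j}+h_1(z)=1-\xi'g(z)\ge0\qquad\text{for all }z\in\mathbb R^k .
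$$

Again $\hat z$ has a saddle point and is properly efficient.

For feasible $z$ we have $r_j(z)\ge F_j(z)$, so $\sum_jr_j(z)/a_j\ge1$. Every $w\geqq0$ with $\sum_jw_j/a_j=1$ is the value of a constant feasible trajectory. These vectors $w$ are therefore exactly the efficient values, which proves property (b).

**Step 4 (Restrictions on dual multipliers).** In either case, let $\beta=\beta(\lambda,\mathbf v)>0$, and put $b_j=\lambda_j\int_0^1v^j_1(\tau)\,d\tau\ge0$. All constraint functions other than $h_1$ are nonpositive on $C$. So every constant trajectory $z\in C$ gives

$$
\beta\le\sum_j\frac{\lambda_ja_jz_j+b_j(1-e'z)}{g_j(z)} .
$$

At $z=0$ the right side equals $e'b$. At $z=Re^l$ it equals $Ra_l\lambda_l-(R-1)(Nb)_l$, which must be positive. Consequently,

$$
\beta\le e'b,\qquad a_l\lambda_l\ge(1-\varepsilon)(Nb)_l\quad(l\in J). \tag{4.7}
$$

**Step 5 (Proof of (i)).** Let $N_{lk}=\theta$ for $l<k$, and let all other entries of $N$ equal $1$. Then $\theta(X)=\theta$ by (4.5). Choose

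$$
a_l=1,\quad\xi_l=\frac{1-\varepsilon}{k-1}\quad(l<k),\qquad a_k=\xi_k=\varepsilon .
$$

For a shared multiplier we have $b=t\lambda$ with a scalar $t$, and (4.7) gives

$$
0<\beta\le t,\qquad(1-\varepsilon)t\le\varepsilon,\qquad\lambda_l\ge(1-\varepsilon)t\theta\lambda_k\quad(l<k).
$$

Let $s=(1-\lambda_k)/(k-1)$. Averaging the last inequalities over $l<k$, we obtain

$$
s\ge(1-\varepsilon)t\theta\bigl(1-(k-1)s\bigr)\ge(1-\varepsilon)t\theta-(k-1)\theta\varepsilon s .
$$

By (4.6), $\lambda'\hat w\ge(1-\varepsilon)s$. Therefore

$$
\frac{\lambda'\hat w}{\beta}\ge\frac{(1-\varepsilon)s}{t}\ge\frac{(1-\varepsilon)^2\theta}{1+(k-1)\theta\varepsilon},
$$

and (i) follows from (2.2).

**Step 6 (Proof of (ii)).** Let $[i]\in\{0,\dots,k-1\}$ denote the residue of $i$ modulo $k$. Choose

$$
N_{lj}=\theta^{[l-j]/k},\qquad a=e,\qquad\xi=e/k .
$$

We have $[l-j]-[l-i]\le[i-j]$, with equality for $l=i$. By (4.5), $M_{ij}=\theta^{[i-j]/k}$, so $\theta(X)=\theta$. Every column of $N$ has the sum $kL_k(\theta)$. Hence (4.6) and (4.7) give

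$$
\lambda'\hat w\ge\frac1k\sum_l\lambda_l\ge\frac{1-\varepsilon}{k}\,e'Nb=(1-\varepsilon)L_k(\theta)\,e'b\ge(1-\varepsilon)L_k(\theta)\,\beta .
$$

Now (2.2) proves (ii). □

Letting $\varepsilon\to0$ and using Theorem 4.1, we obtain the exact constants.

**Corollary 4.1.** *Fix $k\ge2$ and $\theta>1$. Over all problems, domains and efficient solutions that satisfy the hypotheses of Theorem 4.1 with $\theta(X)\le\theta$,*

$$
\sup\gamma_{\rm sh}=\theta,\qquad\sup\gamma_{\rm sep}=\frac{\theta-1}{k(\theta^{1/k}-1)} .
$$

*The suprema are unchanged if one also requires* (SQ), (RC), *proper efficiency, a compact domain, a saddle point, and either property (a) or property (b) of Theorem 4.2.*

For instance, let $\theta=4$. The worst-case gap with a shared multiplier is $4$ for every $k\ge2$. With separate multipliers it is $3/2$ for two objectives, and it stays below $3/\ln4<2.17$ for any number of objectives.

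## 5. Conclusion

We have determined the worst-case quality of the ratio Lagrangian dual of (VFCTP) in terms of the number of objectives and the projective diameter of the denominators.

- With an unrestricted infimum, the dual of [1] can be infeasible for affine data satisfying (SQ) and (RC).
- On a domain with nonnegative numerators and positive denominators, and assuming compactness or a saddle point, its worst-case gap is exactly $\theta$.
- Under the same assumptions, separate multipliers reduce the worst-case gap to exactly $L_k(\theta)$.
- Neither constant improves for affine data or for a flat Pareto front. In the latter case the whole loss is caused by relaxing the phase constraints.

Our extremal problems use $n=k$ variables, and we have not determined the best constants for fixed $n<k$. Another question left open is whether Lagrangians that also place multipliers in the denominators admit smaller worst-case gaps.
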